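# The Identity Horizon of Lifted Edges in a Gaussian Model of Multiple Object Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long lifted edges of bounded time gap can preserve object identities. In our model, a fixed number of objects is detected in every frame. Detections $d$ frames apart receive independent Gaussian scores with signal-to-noise ratio $r_d\sim\gamma d^{-\alpha}$, where $1<\alpha\le2$. For all $\gamma$ above the critical value, with at most countably many exceptions, edges of gap at most $L$ preserve identities for
$$\exp\Big((1+o(1))\,\frac{q^2}{2}\sum_{d\le L}d\,r_d\Big)$$
frames. Here $q$ is the overlap of the model with unlimited gap. Below this horizon, a polynomial time tracker comes arbitrarily close to the best IDF1 score possible with unlimited gap. Above it, no tracker beats chance. The horizon is a stretched exponential for $\alpha<2$ and equals $L^{\gamma q^2/2+o(1)}$ for $\alpha=2$.

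## 1 Introduction

Data association in multiple object tracking (MOT) is commonly posed as a disjoint paths problem (Zhang et al., 2008). Hornakova et al. (2020) added *lifted edges*, which reward or penalize two distant detections for lying on one path. In their experiments, raising the maximal time gap from 0.3 to 2 seconds raises the identity score IDF1 from 55.7 to 64.3. They name still longer gaps as a route to further progress.

This leaves a basic question open: what does a given time gap buy? Long edges are numerous but individually unreliable. Their endpoints may themselves be assigned to the wrong objects. Moreover, optimizing over them is NP-hard.

We answer the question in a Gaussian model whose maximum likelihood problem is a lifted disjoint paths problem. The answer is the horizon formula of Section 4, and its proof has three parts. First, we bound from below the rate of identity switches that no tracker can detect, see Section 5. Second, we show that tracklets of asymptotically optimal quality can be computed from their own frames, see Section 6. Third, we join them in polynomial time with a failure rate that matches the lower bound, see Section 7.

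For modelling, the formula assigns a value to each time gap. Exactly $d$ frame pairs of gap $d$ pass over a given moment. Each contributes its signal-to-noise ratio, discounted by a factor $q$ for each of its two uncertain endpoints. Short edges enter only through $q$, so better short range features improve the exponent obtained from the long ones.

For optimization, worst-case hardness does not affect the leading exponent. The horizon is attained by building tracklets and then associating them, with aggregated costs weighted by the confidence of each detection. This holds arbitrarily close to the critical noise level.

## 2 Related Work

**Lifted edges for MOT.** Tang et al. (2017) use lifted multicuts for re-identification. Hornakova et al. (2020) introduce lifted disjoint paths, with a cutting plane solver and a two-step tracklet procedure. Hornakova et al. (2021) give a scalable approximate solver. These works assess long edges experimentally.

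**Planted matchings.** Planted matchings model tracking between two frames (Moharrami et al., 2021; Kunisky & Niles-Weed, 2022). Thresholds for several views are studied by Wang & Hu (2026) and Wee et al. (2026). There the difficulty comes from a growing number of objects. Here it comes from the length of the video.

**Synchronization.** Our model is a permutation synchronization problem on a line. Chen et al. (2016) study exact recovery from local measurements. Abbe et al. (2018) give multiscale algorithms on grids at low noise. El Alaoui & Montanari (2019) use the small boundaries of amenable graphs to show that local estimators are near optimal under side information. El Alaoui (2021) estimates blocks and then synchronizes them, under a regularity assumption. We use both of the latter ideas.

**Long range chains.** In inverse-square percolation and ferromagnets, the effective coupling contains the squared order parameter. This goes back to Thouless (1969) and was made rigorous by Aizenman & Newman (1986), Aizenman et al. (1988) and Imbrie & Newman (1988). See Bhattacharya (2026) for recent work on the critical jump. Our two recursions follow the plan of Duminil-Copin et al. (2020), including overlapping windows and growing scale ratios. For two objects, our posterior is a spin glass on the Nishimori line, whose ordered phase is studied by Okuyama & Ohzeki.

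**Contribution w.r.t. existing results.** The existence of an ordered phase and the analogue of Thouless's inequality are only steps in our proof. Our result is the exact exponent of the length over which order survives when long edges are removed. To our knowledge it is new even for two objects. In percolation a failed connection is visible, whereas a wrong association is not. This requires a testing bound for uncertain endpoints and a recursion that carries confidence margins.

## 3 Problem Formulation

All proofs are given in the Appendix.

**Scores.** Fix $n\ge2$ objects. Every frame $t\in\mathbb Z$ contains one detection of each object. The assignments of detections to objects are independent uniform permutation matrices $P_t$. For $s<t$ we observe $\sqrt{r_{t-s}}\,P_sP_t^\top$ plus independent standard Gaussian noise in every entry. We assume
$$r_d=\gamma\lambda_d,\qquad \lambda_d>0,\qquad d^\alpha\lambda_d\to1,\qquad 1<\alpha\le2.\tag{1}$$
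A *tracker with gap $L$* sees the scores with $1\le s<t\le T$ and $t-s\le L$, and outputs one permutation per frame.

Maximum likelihood is a lifted disjoint paths problem in which $n$ paths cover all detections. Base edges join consecutive frames, and lifted edges have gaps $2,\dots,L$. An edge of gap $d$ costs $-\sqrt{r_d}$ times its score.

**Reduced form.** Let $X_t$ be the restriction of $P_t$ to the vectors with coordinate sum zero. It lies in a group $\Gamma$ of orthogonal $m\times m$ matrices, where $m=n-1$. The informative part of the scores is
$$Y_{st}=\sqrt{r_{t-s}}\,X_sX_t^\top+Z_{st},\tag{2}$$
with standard Gaussian $Z_{st}$. We use the Frobenius norm and inner product. Distinct elements of $\Gamma$ have squared distance at least 4. We fix a transposition $\tau=I-2uu^\top$, where $|u|=1$. The group acts irreducibly, so a symmetric matrix commuting with it is scalar.

The model is invariant under *renaming objects*, $X_t\mapsto X_tg$. It is also invariant under *renumbering detections*, $X_t\mapsto k_tX_t$ and $Y_{st}\mapsto k_sY_{st}k_t^\top$. Any signal-to-noise ratio can be lowered by adding noise.

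We write $[N]=\{1,\dots,N\}$ and $\operatorname{avg}$ for an average. The letter $c$ denotes positive constants that may depend on the model parameters.

**Accuracy.** The IDF1 score (Ristani et al., 2016) of an output $\hat X$ is the fraction of correctly identified detections under the best naming of the objects:
$$\mathrm{IDF1}=\frac1n\Big(1+\max_{g\in\Gamma}\operatorname*{avg}_{t\in[T]}\langle\hat X_tg,X_t\rangle\Big).\tag{3}$$
Chance level is $1/n$.

**Overlap.** Let $\mathcal F_t^R$ be generated by all scores and all $X_s$ with $|s-t|>R$. The intersection $\mathcal T=\bigcap_R\mathcal F_t^R$ does not depend on $t$. Put $M_t^R=\mathbb E[X_t\mid\mathcal F_t^R]$ and $M_t=\mathbb E[X_t\mid\mathcal T]$. By renaming and irreducibility, we can define $q$, $\theta$ and $\iota$ through
$$\mathbb E M_0^\top M_0=qI,\qquad \theta=\mathbb E\max_{g\in\Gamma}\langle g,M_0\rangle,\qquad \iota=\frac{1+\theta}{n}.\tag{4}$$
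The *overlap* $q\in[0,1]$ measures how well a frame can be labelled when identities are known far away. Define $q_R$ likewise from $M_0^R$, so that $q_R\downarrow q$. Let $\gamma_c=\inf\{\gamma:q(\gamma)>0\}$.

**Correlations.** Put $G_{st}=\mathbb E[X_sX_t^\top\mid\mathcal T]$ and $\chi_d=\mathbb E\|G_{0d}\|^2$. For a set $\mathcal E$ of frame pairs, put $G^{\mathcal E}_{st}=\mathbb E[X_sX_t^\top\mid Y_{\mathcal E}]$ and
$$\chi^{\mathcal E}_{st}=\mathbb E\|G^{\mathcal E}_{st}\|^2,\qquad \Delta^{\mathcal E}_{st}=\mathbb E\|G_{st}-G^{\mathcal E}_{st}\|^2=\chi_{|t-s|}-\chi^{\mathcal E}_{st}.\tag{5}$$
The superscript $[N]$ stands for all pairs inside $[N]$. The superscript $L\le\infty$ stands for all pairs in $\mathbb Z$ of gap at most $L$, and then we index by $d=t-s$.

**Lemma 1.**

1. Uniformly over $\mathcal T$-measurable $V_t$ with $\|V_t\|_{\rm op}\le1$, we have $\operatorname{avg}_{t\in[N]}V_t^\top(X_t-M_t)\to0$ in $L^2$.
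2. In $L^2$, $\operatorname{avg}_{t\in[N]}M_t^\top M_t\to qI$ and $\operatorname{avg}_{t\in[N]}\max_g\langle g,M_t\rangle\to\theta$.
3. As $d\to\infty$, we have $G_{0d}-M_0M_d^\top\to0$ in $L^2$ and $\chi_d\to mq^2$.
4. The function $q(\gamma)$ is nondecreasing, and $\iota$ is continuous wherever $q$ is.

## 4 Horizon

Define
$$B(L)=\frac{q^2}{2}\sum_{d\le L}d\,r_d,\qquad \kappa=\frac{\gamma q^2}{2}.\tag{6}$$

**Theorem 1.** *Fix $n\ge2$ and assume (1). Then $\gamma_c<\infty$. For every $\gamma$, no tracker has IDF1 above $\iota+o(1)$ in probability as $T\to\infty$, whatever its gap.*

*Let $\gamma>\gamma_c$ and $0<\varepsilon<1$, and let $T,L\to\infty$.*

*(a) If $\log T\ge(1+\varepsilon)B(L)$, every tracker with gap $L$ has $\mathrm{IDF1}\to1/n$ in probability.*

*(b) If $\log T\le(1-\varepsilon)B(L)$ and $q$ is continuous at $\gamma$, a randomized tracker with gap $L$ has $\mathrm{IDF1}\ge\iota-\varepsilon$ with probability tending to one. It uses polynomially many arithmetic operations in $T$.*

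*For $\alpha=2$, every $\gamma>\gamma_c$ satisfies $\kappa>1$.*

The tracker may depend on the model parameters and on $\varepsilon$. The continuity condition excludes at most countably many $\gamma$. For all other $\gamma>\gamma_c$, the horizon is
$$\exp\Big(\frac{\kappa+o(1)}{2-\alpha}L^{2-\alpha}\Big)\quad\text{if }\alpha<2,\qquad\qquad L^{\kappa+o(1)}\quad\text{if }\alpha=2.$$

**Remark 1.** For $\gamma<\gamma_c$ we have $\iota=1/n$, so no time gap helps on long videos. The same holds if $r_d=o(d^{-2})$. Indeed, Theorem 1 gives $\gamma_c\ge2$ for $\alpha=2$, and such scores are noisier than those of the profile $\max(r_d,d^{-2})$.

## 5 Identity Switches

**Detecting a switch.** Let $\sigma$ be uniform on $\{I,\tau\}$ and independent of the model. An observer receives all scores of gap at most $L$, the labels $X_t$ for $t\le0$, and $X_t\sigma$ for $t>3L$. Let $p(L)>0$ be the smallest probability of misjudging $\sigma$.

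**Proposition 1.** $\chi^L_d\le m\exp\big(-\frac2m\,p(L)\lfloor d/(4L)\rfloor\big)$.

**Survival across scales.** A switch that is invisible to edges of gap at most $K$ may also escape the longer edges. The following bound accounts for $j$ possible locations of such a switch.

**Proposition 2.** *For every $\varepsilon>0$ there are $K_0$ and $c_\varepsilon$ such that, for integers $K\ge K_0$ and $1\le j\le L/(7K)$, and for $0<\pi\le p(K)$,*
$$p(L)\ge j\pi\exp\Big(-\big(\tfrac{q^2}{2}+\varepsilon\big)\sum_{K<d\le L}dr_d-c_\varepsilon\big(1+K\sum_{d>K}r_d\big)\Big)-j(j-1)\pi^2.\tag{7}$$

## 6 Tracklets

The overlap is defined using true labels far away. A tracker must reach it without them.

**Proposition 3.** *For almost every $\gamma>\gamma_c$, we have $\liminf_{N\to\infty}\operatorname{avg}_{s,t\in[N]}\Delta^{[N]}_{st}=0$.*

**Sound labels.** We describe the $n$ tracklets on an interval $F$ by hard labels $\hat X_t\in\Gamma$ and soft labels $W_t$ with $\|W_t\|_{\rm op}\le1$. They are *$\delta$-sound with naming $g\in\Gamma$* if
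$$\big\|\operatorname*{avg}_{t\in F}W_t^\top X_t-qg\big\|\le\delta,\quad \big\|\operatorname*{avg}_{t\in F}W_t^\top W_t-qI\big\|\le\delta,\quad \operatorname*{avg}_{t\in F}\langle\hat X_tg,X_t\rangle\ge\theta-\delta.\tag{8}$$
We always take $\delta<q$, so the naming is unique. Labels that are $\delta$-sound on $[T]$ have IDF1 at least $\iota-\delta$.

**Seeds.** Divide the frames into *blocks* $F_a=aN+[N]$. Let $g_a$ be the naming of block $a$, with $g_a=I$ if the block is unsound. A *$(\delta,z)$-seed of length $N$* is a shift-invariant rule with the following properties.

- It labels block $a$ from the scores inside blocks $a,\dots,a+2$.
- It computes a link $h_a\in\Gamma$ from the scores inside blocks $a,\dots,a+3$.
- With probability at least $1-z$, blocks $a$ and $a+1$ are $\delta$-sound and $h_a=g_{a+1}g_a^\top$.

**Proposition 4.** *For almost every $\gamma>\gamma_c$ and all $\delta,z>0$, there are $(\delta,z)$-seeds of arbitrarily large length.*

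A seed is a fixed function of finitely many scores. After an arbitrarily small increase of $\delta$ and $z$, it can be replaced by a step function and evaluated in constant time.

## 7 Association

**Aggregated costs.** A *labelling* $\ell$ assigns an element $\ell_a\in\Gamma$ to each block. It produces the labels $W_t\ell_a$ and $\hat X_t\ell_a$. A pair of blocks $a<b$ contributes $\langle S_{ab},\ell_a\ell_b^\top\rangle$ to its score, where
$$S_{ab}=\sum_{s\in F_a,\,t\in F_b}\sqrt{r_{t-s}}\;W_s^\top Y_{st}W_t.\tag{9}$$
With hard labels in place of $W$, this is the summation of lifted costs between tracklets used by Hornakova et al. (2020).

**Gluing.** We group blocks into equal *cells*. *Window* $i$ consists of cells $i$ and $i+1$ and carries its own labelling. To glue consecutive windows, proceed from left to right. Multiply each labelling on the right by the element of $\Gamma$ that maximizes its agreement with the previous one on their shared cell. Then label cell $i$ according to window $i$.

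**Multiscale repair.** A cell of level $k$ has $K_k$ blocks, where $K_0=1$, $K_{k+1}=C_kK_k$ and $C_k=2^{k+k_0}$. Each window also carries a *margin* $\mu\ge0$. At level 0, window $a$ has labelling $(I,h_a)$ and margin $\log(1/z)$. We add noise so that $r_d=A/d^2$ for $d>5N$, where $A$ is a parameter.

> **Algorithm 1: one level of repair.** Write $K=K_k$ and $C=C_k$. We compute the window of level $k+1$ formed by cells $0,\dots,2C-1$. Other windows are treated by translation.
>
> 1. Glue the windows $-C\le i<3C$ into $\ell^0$. Denote their margins by $\mu_i$.
> 2. Take $\ell^0$ as a candidate with penalty 0. For $0\le j<2C$ and $h\ne I$, add a candidate $\ell^{j,h}$ with penalty $\mu_j$. It equals $\ell^0$ before cell $j$ and $\ell^0h$ from cell $j$ on.
> 3. Let $s(\ell)=\sum_{b-a\ge6K}\langle S_{ab},\ell_a\ell_b^\top\rangle-\text{penalty}(\ell)$, summing over blocks of the $4C$ cells. Let $\hat\ell$ be a best candidate.
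> 4. Let $\operatorname{dist}(\ell,\ell')$ be the minimum over $g$ of the number of cells in $[0,2C)$ on which $\ell\ne\ell'g$. Output $\hat\ell$ on these $2C$ cells, with margin
> $$\mu=\min\Big\{s(\hat\ell)-\max_{\operatorname{dist}(\ell,\hat\ell)>12}s(\ell),\ \ \min_i\mu_i+A\log C\Big\}.$$

**Proposition 5.** *Let $q\in(0,1]$ and $\theta\in[0,m]$ be any numbers used in (8). Let $1<\beta<Aq^2/2$ and $\varepsilon>0$. There are $\delta,z>0$, depending only on these numbers and $n$, with the following property.*

*Suppose that a $(\delta,z)$-seed of length $N$ exists and $r_d\ge A/d^2$ for $d>5N$. Then Algorithm 1 yields a polynomial time tracker with gap $T^{1/\beta}$ whose labels on $[T]$ are $\varepsilon$-sound with probability tending to one.*

**Final association.** Proposition 5 suffices for $\alpha=2$. For $\alpha<2$ we also solve lifted disjoint paths problems on tracklets.

> **Algorithm 2.** The parameters are $A<\gamma$, $\rho>0$ and $\zeta>0$. Put $C=\lceil\zeta L^{2-\alpha}\rceil$, $N=\lfloor L/C\rfloor$ and $D=\lceil\rho^{-2}\rceil$.
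>
> 1. Label each block of $N$ frames from its own scores by Proposition 5.
> 2. Form cells of $DC$ blocks. In every window, maximize $\sum_{\rho C\le b-a<C}\langle S_{ab},\ell_a\ell_b^\top\rangle$ over all labellings. The scores used here are first degraded to $r_d=Ad^{-\alpha}$.
> 3. Glue the windows.

**Proposition 6.** *Let $\alpha<2$, let $\gamma$ be as in Proposition 4, and let $0<\varepsilon<1$. If $T\to\infty$ and $\log T\le(1-\varepsilon)B(L)$, Algorithm 2 yields a polynomial time tracker with gap at most $L$ whose labels on $[T]$ are $\varepsilon$-sound with probability tending to one.*

## 8 Conclusion

In the Gaussian model, the single quantity $B(L)$ determines the leading exponent of the time for which lifted edges preserve identities. The limit is attained in polynomial time. Our analysis is asymptotic, keeps the number of objects fixed, and does not cover missed detections or dependent scores. It also leaves open whether the maximum likelihood solution on individual detections attains the same horizon.

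## References

Abbe, E., Massoulié, L., Montanari, A., Sly, A., and Srivastava, N. Group synchronization on grids. *Math. Stat. Learn.*, 2018.

Aizenman, M. and Newman, C. M. Discontinuity of the percolation density in one dimensional $1/|x-y|^2$ percolation models. *Commun. Math. Phys.*, 1986.

Aizenman, M., Chayes, J. T., Chayes, L., and Newman, C. M. Discontinuity of the magnetization in one-dimensional $1/|x-y|^2$ Ising and Potts models. *J. Stat. Phys.*, 1988.

Bhattacharya, D. Universal critical jump for inverse-square Ising ferromagnets. arXiv:2610.36131, 2026.

Brezis, H. How to recognize constant functions. Connections with Sobolev spaces. *Russian Math. Surveys*, 2002.

Chen, Y., Kamath, G., Suh, C., and Tse, D. Community recovery in graphs with locality. *ICML*, 2016.

Duminil-Copin, H., Garban, C., and Tassion, V. Long-range models in 1D revisited. arXiv:2011.04642, 2020.

El Alaoui, A. Efficient $\mathbb Z_2$ synchronization on $\mathbb Z^d$ under symmetry-preserving side information. arXiv:2106.02111, 2021.

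El Alaoui, A. and Montanari, A. On the computational tractability of statistical estimation on amenable graphs. Preprint, 2019.

Gross, L. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

Hornakova, A., Henschel, R., Rosenhahn, B., and Swoboda, P. Lifted disjoint paths with application in multiple object tracking. *ICML*, 2020.

Hornakova, A., Kaiser, T., Swoboda, P., Rolinek, M., Rosenhahn, B., and Henschel, R. Making higher order MOT scalable: An efficient approximate solver for lifted disjoint paths. *ICCV*, 2021.

Imbrie, J. Z. and Newman, C. M. An intermediate phase with slow decay of correlations in one dimensional $1/|x-y|^2$ percolation, Ising and Potts models. *Commun. Math. Phys.*, 1988.

Kunisky, D. and Niles-Weed, J. Strong recovery of geometric planted matchings. *SODA*, 2022.

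Moharrami, M., Moore, C., and Xu, J. The planted matching problem: Phase transitions and exact results. *Ann. Appl. Probab.*, 2021.

Montanari, A. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

Okuyama, M. and Ohzeki, M. Existence of a phase transition in the one-dimensional Ising spin glass model with long-range interactions on the Nishimori line. Preprint.

Ristani, E., Solera, F., Zou, R., Cucchiara, R., and Tomasi, C. Performance measures and a data set for multi-target, multi-camera tracking. *ECCV Workshops*, 2016.

Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

Tang, S., Andriluka, M., Andres, B., and Schiele, B. Multiple people tracking by lifted multicut and person re-identification. *CVPR*, 2017.

Thouless, D. J. Long-range order in one-dimensional Ising systems. *Phys. Rev.*, 1969.

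Wang, R. and Hu, J. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.

Wee, T. L. H., Yang, K. Y., Fan, Z., and Mao, C. Geometric planted matchings in high dimensions: The power of multiple views. arXiv:2607.09026, 2026.

Zhang, L., Li, Y., and Nevatia, R. Global data association for multi-object tracking using network flows. *CVPR*, 2008.

## Appendix

### A.1 Proofs for Section 3

**Proof of Lemma 1.** By backward martingale convergence, $\epsilon_R=(\mathbb E\|M_0^R-M_0\|^2)^{1/2}\to0$.

1. Expand the squared norm. If $|s-t|>R$, every factor of the $(s,t)$ term except $X_s$ is $\mathcal F_s^R$-measurable. Replacing $X_s$ by $M_s^R$ bounds its expectation by $c\epsilon_R$. The other terms contribute $O(R/N)$.
2. The process $(M_t)$ is a shift-equivariant function of i.i.d. variables. It is therefore mixing, and the ergodic theorem applies.
3. For $d>R$, the matrix $G_{0d}=\mathbb E[M_0^RX_d^\top\mid\mathcal T]$ is within $\epsilon_R$ of $M_0M_d^\top$ in $L^2$. By mixing, $\mathbb E\operatorname{tr}(M_0^\top M_0M_d^\top M_d)\to mq^2$.
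4. Generate the scores at $\gamma'<\gamma$ by adding noise. Then $M_0^R(\gamma')$ is a conditional expectation of $M_0^R(\gamma)$. Letting $R\to\infty$ gives $\mathbb E\|M_0(\gamma)-M_0(\gamma')\|^2=m(q(\gamma)-q(\gamma'))$. ∎

### A.2 Proofs for Section 5

**Proof of Proposition 1.** Let $k=\lfloor d/(4L)\rfloor$. Call the intervals $(4iL,(4i+3)L]$, $0\le i<k$, *hidden*. Their complement consists of $k+1$ *separators*. The first contains frame 0 and the last contains frame $d$. On separator $i$, reveal $\xi_t=X_tg_i^\top$, where the $g_i$ are independent and uniform.

Given $\xi$, the elements $h_i=g_ig_{i+1}^\top$ are independent and uniform. No score joins two hidden intervals or two separators. By renaming, the law of the scores touching hidden interval $i$ depends only on $\xi$ and $h_i$. Hence the $h_i$ are independent under the posterior, and their posterior means $H_i$ are independent given $\xi$.

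By renumbering, the law of $H_i$ does not depend on $\xi$. Multiplying all $\xi_t$ on the right by one element conjugates $H_i$. Thus $\mathbb E[H_i^\top H_i\mid\xi]=\vartheta I$ for a constant $\vartheta$, and
$$\chi_d^L\le\mathbb E\|H_0\cdots H_{k-1}\|^2=m\vartheta^k.$$

If we also reveal $g_i$ and $g_{i+1}\sigma$, estimating $h_i$ becomes the test that defines $p(L)$. Its two possible values have squared distance 4. Therefore $m(1-\vartheta)=\mathbb E\|h_i-H_i\|^2\ge2p(L)$. ∎

The next lemma says that a random signal acts like its mean if the observation reveals little about its fluctuations.

**Lemma 2.** *Let $V_0,V_1$ be bounded random vectors and $Y_i=V_i+Z$, with $Z$ independent and standard Gaussian. Put $J_i=\mathbb E|\mathbb E[V_i\mid Y_i]-\mathbb EV_i|^2$. With equal priors, every test between $Y_0$ and $Y_1$ errs with probability at least*
$$\exp\Big(-\frac{1+\varepsilon}{8}|\mathbb EV_1-\mathbb EV_0|^2-c_\varepsilon(1+J_0+J_1)\Big),$$
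*where $c_\varepsilon$ depends only on $\varepsilon>0$.*

**Proof.** Translate so that $\mathbb EV_1=v=-\mathbb EV_0$. Let $f_i$ be the log-density of $Y_i$ relative to $\mathcal N(\mathbb EV_i,I)$. It is convex, and $\nabla f_i(Y_i)=\mathbb E[V_i\mid Y_i]-\mathbb EV_i$.

Relative to a Gaussian with identity covariance, the squared Wasserstein distance is at most twice the relative entropy (Talagrand, 1996). Twice the relative entropy is at most $\mathbb E|\nabla f_i(Y_i)|^2=J_i$ (Gross, 1975). We can therefore couple both $Y_i$ to one standard Gaussian $Z'$ so that $\mathbb E|Y_i-\mathbb EV_i-Z'|^2\le J_i$.

By Markov's inequality and $\mathbb Ee^{-f_i(Y_i)}=1$, the following hold for both $i$ with probability at least $1/2$:
$$|Y_i-\mathbb EV_i-Z'|\le5\sqrt{J_i},\quad |\nabla f_i(Y_i)|\le5\sqrt{J_i},\quad f_i(Y_i)\ge-3,\quad |\langle Z',v\rangle|\le2|v|.$$
On this event, convexity gives $f_i(Z')\ge-3-5\sqrt{J_i}\,(5\sqrt{J_i}+|v|)$. The optimal error probability equals
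$$\tfrac12\,\mathbb E\min_i\exp\big(f_i(Z')+\langle Z',\mathbb EV_i\rangle-|v|^2/2\big).$$
Insert these bounds and apply Young's inequality to the terms linear in $|v|$. ∎

**Proof of Proposition 2.** Fix a test for $\sigma$. Choose $j$ disjoint intervals of $5K$ frames in $(L+K,2L-K]$.

*Flags.* Consider one of these intervals, and let $F$ be its middle $3K$ frames. Let $x^-$ and $x^+$ be the labels on the $K$ frames before and after $F$. Let $y$ be the scores of gap at most $K$ touching $F$, with conditional density $f(y\mid x^-,x^+)$. Flag the interval with probability
$$\frac{\pi}{2p(K)}\min\Big\{1,\frac{f(y\mid x^-,x^+\tau)}{f(y\mid x^-,x^+)}\Big\}.$$
By renumbering, the minimum of the two densities has integral $2p(K)$ for all $x^\pm$. So the flag has probability $\pi$, given $\sigma$ and the labels outside $F$. Flags of different intervals are independent. By Bonferroni's inequality, it suffices to show that the error probability given one flag is at least the exponential in (7). We condition on this flag from now on.

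*Side information.* Let $F^-$ and $F^+$ be all frames before and after $F$. Put $\bar X=X$ on $F^-$ and $\bar X=X\sigma$ on $F^+$. Then $\sigma$, $\bar X_{F^-}$ and $\bar X_{F^+}$ are independent and uniform. Given them, the density of $y$ is proportional to
$$\min\{f(y\mid\bar x^-,\bar x^+),\,f(y\mid\bar x^-,\bar x^+\tau)\},$$
which does not involve $\sigma$.

Reveal $y$, $\bar x^\pm$, the labels $\bar X$ outside $(0,3L]$, and the scores inside $F^-$ and inside $F^+$. The remaining observed pairs have gaps in $(K,L]$. Let $\mathcal E'$ contain those with an endpoint within distance $2K$ of $F$. Let $\mathcal E$ contain the others, which all join $F^-$ to $F^+$. Their total signal-to-noise ratios satisfy
$$\Lambda'\le14K\sum_{d>K}r_d,\qquad \Lambda\le\sum_{K<d\le L}dr_d.$$
The noise on these pairs is unaffected by the conditioning.

*Pinning.* We use the method of Montanari (2008). Fix $\zeta>0$. Draw independent pairs from $\mathcal E$ with probabilities $r_{t-s}/\Lambda$, and reveal $\bar X$ at their endpoints one pair at a time. The remaining scores carry at most $\frac m2(\Lambda+\Lambda')$ nats about the labels. By the chain rule, there is a number of draws, at most $\Lambda/\zeta$, after which
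$$\sum_{st\in\mathcal E}r_{t-s}\,I(\bar X_s,\bar X_t;\,Y_{\mathcal E\cup\mathcal E'}\mid\sigma,\mathcal G)\le\tfrac m2\zeta(\Lambda+\Lambda').$$
Here $\mathcal G$ is everything revealed, including the drawn positions.

*Testing.* Given $\mathcal G$, the variables $\sigma$, $\bar X_{F^-}$ and $\bar X_{F^+}$ are independent, and $\sigma$ is uniform. Apply Lemma 2 conditionally on $\mathcal G$ to the signal on $\mathcal E\cup\mathcal E'$. Pinsker's inequality gives $\mathbb E(J_0+J_1)\le c\zeta\Lambda+c\Lambda'$ for $\zeta\le1$.

Let $m_s=\mathbb E[\bar X_s\mid\mathcal G]$. For $st\in\mathcal E$, the mean signal is $\sqrt{r_{t-s}}\,m_s\sigma m_t^\top$. Its two values have squared distance $4r_{t-s}|m_su|^2|m_tu|^2$.

Given the drawn positions, $m_s$ and $m_t$ are independent, since each depends only on data from its own side. Let $R\le K$. If no drawn endpoint lies within distance $R$ of $s$, no label within that distance is revealed, and so $\mathbb E|m_su|^2\le q_R$. The same holds for $t$. The probability of a drawn endpoint this close to $s$ or $t$ is at most
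$$\omega=(4R+2)\,\zeta^{-1}\sum_{d>K}r_d.$$
By Jensen's inequality, the error probability is at least
$$\exp\Big(-\tfrac{1+\varepsilon}{2}(q_R^2+\omega)\Lambda-c_\varepsilon(1+\zeta\Lambda+\Lambda')\Big).$$
Choose $R$ large, then $\zeta$ small, then $K_0$ large, and rescale $\varepsilon$. ∎

### A.3 Proofs for Section 6

**Boundary information.** We use the identity of Guo et al. (2005). The derivative of mutual information in the signal-to-noise ratio of a Gaussian observation is half the minimum mean square error of its signal. This also holds given side information.

Fix $\gamma_1$. Let $Y_\partial$ be the scores between $[N]$ and its complement, taken at parameter $\gamma_1$. Take the scores $Y_{[N]}$ inside $[N]$ at $\gamma\le\gamma_1$. Consider the nonnegative entropy difference
$$H(X_{[N]}\mid Y_{[N]})-H(X_{[N]}\mid Y_{[N]},Y_\partial,X_{\mathbb Z\setminus[N]}).$$
At $\gamma=0$ it is at most $m\gamma_1\sum_d\min(d,N)\lambda_d$. The second conditioning is at least as informative about $X_{[N]}$ as $\mathcal T$. So the derivative in $\gamma$ is at most $-\frac12\sum_{s<t}\lambda_{t-s}\Delta^{[N]}_{st}$. Hence
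$$\int_0^{\gamma_1}\sum_{1\le s<t\le N}\lambda_{t-s}\Delta^{[N]}_{st}\,d\gamma\le2m\gamma_1\sum_d\min(d,N)\lambda_d.\tag{10}$$
The right side is $o(N)$, and $\Delta^{[N]}_{t,t+1}\ge\Delta_1^\infty$. Thus $\Delta_1^\infty=0$ for almost every $\gamma$. We call such a value $\gamma>\gamma_c$ *regular*.

**Lemma 3.** *For regular $\gamma$, the vector $\Xi=(X_tX_{t+1}^\top)_{1\le t<w}$ has the same conditional law given $\mathcal T$ as given $Y$, for every $w$. In particular, $\Delta_d^\infty=0$ for all $d$.*

**Proof.** Omit the scores $y=(Y_{t,t+1})_{1\le t<w}$. Let $\nu$ be the law of $\Xi$ given the other scores. Let $\nu'$ be the limit, as $R\to\infty$, of its law given those scores and the labels outside $[-R,R]$. The two laws in the statement are the tilts of $\nu$ and $\nu'$ by $\exp(\sqrt{r_1}\langle y,\Xi\rangle)$.

By regularity, these tilts have equal means almost surely. Given $(\nu,\nu')$, the vector $y$ has an everywhere positive density. So the log-Laplace transforms of $\nu$ and $\nu'$ have equal gradients everywhere. Both vanish at zero, and hence $\nu=\nu'$. ∎

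**Lemma 4.** *Let $\gamma$ be regular and $\eta>0$. There are $\eta'>0$ and $N_0$ with the following property. Suppose $F$ is an interval of at least $N_0$ frames, $\mathcal E$ contains all pairs in $F$, and $\operatorname{avg}_{s,t\in F}\Delta^{\mathcal E}_{st}\le\eta'$. Then there are soft labels computed from $Y_{\mathcal E}$ with*
$$\mathbb E\min_{g\in\Gamma}\operatorname*{avg}_{t\in F}\|W_tg-M_t\|^2\le\eta.$$

**Proof.** Sample $X'_1,\dots,X'_w$ from the law of $X_{[w]}$ given $\mathcal T$, and put $U_s=X'_sX_1'^\top$. The pair $(M,X')$ has the law of $(M,X_{[w]})$. By Lemma 1, for any $\eta_0>0$ and large $w$,
$$\mathbb E\min_g\big\|\operatorname*{avg}_{s\in[w]}M_s^\top U_s-qg^\top\big\|^2<\eta_0.$$
By Lemma 3, $U$ can be generated from $Y$ and independent randomness. Fix a good value of the randomness, and approximate by a function of finitely many scores. This preserves the strict bound.

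Translate this rule to a uniformly chosen position $x$ for which its frames and scores lie inside $F$. Put $W_t=q^{-1}\operatorname{avg}_{s\in x+[w]}G^{\mathcal E}_{ts}U_s$. Then
$$q\|W_t-M_tg^\top\|\le\operatorname*{avg}_s\|G^{\mathcal E}_{ts}-M_tM_s^\top\|+\big\|\operatorname*{avg}_sM_s^\top U_s-qg^\top\big\|.$$
Take the best $g$ and average over $t$ and $x$. By Lemma 1(3), the mean square of the right side is at most $c(\eta'+\eta_0)+o(1)$ as $|F|\to\infty$. Fix a good $x$. Projecting $W_t$ onto the operator norm unit ball does not increase the error. ∎

**Proof of Proposition 3 for $\alpha<2$.** Let $q$ be continuous at $\gamma>\gamma_c$. By (10) and Fatou's lemma, almost every $\gamma'\in(\gamma_c,\gamma)$ is regular and satisfies $\sum\lambda_{t-s}\Delta^{[N]}_{st}=O(N^{2-\alpha})$ along a sequence of $N$. The scores at $\gamma$ are equivalent to two conditionally independent copies: $Y$ at $\gamma'$ and $Y'$ at $\gamma-\gamma'$. Below, $M$ and $q$ refer to $\gamma'$.

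Split $[N]$ into $D$ nearly equal intervals. Inside an interval, $\lambda_{t-s}\ge c(D/N)^\alpha$. So the average of $\Delta^{[N]}_{st}$ over pairs in a common interval is $O(D^{1-\alpha})$. Given $\eta$, take $D\ge1/\eta$ so large that Lemma 4 applies to all but a fraction $\eta$ of the intervals.

For two such intervals $F<F'$ with minimizers $g,g'$, consider
$$\operatorname*{avg}_{s\in F,\,t\in F'}\frac{W_s^\top Y'_{st}W_t}{\sqrt{(\gamma-\gamma')\lambda_{t-s}}}.$$
Its noise has variance $O(D^2N^{\alpha-2})\to0$. By Lemma 1, its signal is within mean square $c\eta+o(1)$ of $q^2gg'^\top$. Rounding gives an element $h$ that equals $gg'^\top$ except with probability $c\eta+o(1)$.

Thus $W_shW_t^\top$ approximates $M_sM_t^\top$ with average mean square error $c\eta+o(1)$. By Lemma 1(3), the latter estimates $X_sX_t^\top$ with mean square error tending to $m-mq^2$ as $t-s\to\infty$. Letting $\eta\to0$ gives
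$$\limsup_N\operatorname*{avg}_{s,t\in[N]}\chi^{[N]}_{st}(\gamma)\ge mq(\gamma')^2.$$
Now let $\gamma'\uparrow\gamma$ and use (5). ∎

**The case $\alpha=2$.** The noise in the last argument no longer vanishes. We instead compare the cost of truncation with the cost of a boundary. For finite $\mathcal E$, put
$$\Psi(\mathcal E)=\frac m2\sum_{st\in\mathcal E}r_{t-s}-I(X;Y_{\mathcal E}).$$
Its derivative in the signal-to-noise ratio of $st$ is $\frac12\chi^{\mathcal E}_{st}$, which is nondecreasing in every signal-to-noise ratio. For disjoint $\mathcal E$ and $\mathcal E'$, the gain $\Psi(\mathcal E\cup\mathcal E')-\Psi(\mathcal E)$ is therefore nondecreasing in both sets, and
$$\tfrac12\sum_{st\in\mathcal E'}r_{t-s}\chi^{\mathcal E}_{st}\le\Psi(\mathcal E\cup\mathcal E')-\Psi(\mathcal E)\le\tfrac12\sum_{st\in\mathcal E'}r_{t-s}\chi^{\mathcal E\cup\mathcal E'}_{st}.\tag{11}$$

Let $\Psi_L(N)$ be the value for the pairs in $[N]$ of gap at most $L$. The increments $a_L(N)=\Psi_L(N+1)-\Psi_L(N)$ are nondecreasing in $N$. By martingale convergence, their limit is
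$$\psi_L=\tfrac12\int_0^\gamma\sum_{d\le L}\lambda_d\chi^L_d(\gamma')\,d\gamma'.$$
From (11) we obtain
$$\tfrac12\sum_{d>L}r_d\chi_d^L\le\psi_\infty-\psi_L\le\tfrac m2\sum_{d>L}r_d.\tag{12}$$
Put $\Omega_L=L\sum_{d\le L}\lambda_d\Delta^L_d$. For almost every $\gamma>\gamma_c$, Lemma 3 gives $\Delta_d^L=\chi_d^\infty-\chi_d^L$. So the upper bound in (12) implies, for every $\gamma_1>\gamma_c$,
$$\sup_L\int_{\gamma_c}^{\gamma_1}\Omega_L\,d\gamma<\infty.\tag{13}$$

The next lemma is an analogue of the fact that integer-valued functions in $H^{1/2}$ are constant (see Brezis, 2002).

**Lemma 5.** *Let $\alpha=2$ and let $\gamma$ be regular. If $\Omega_L$ is bounded along a sequence $L\to\infty$, then $\frac1L\sum_{L<d\le DL}\Delta^L_d\to0$ along it, for every fixed $D$.*

**Proof.** Fix $\eta>0$. Choose $w$ so large that $\mathbb E\|\operatorname{avg}_{t\in[w]}M_t^\top M_t-qI\|^2\le\eta$ and that Lemma 4 applies to $F=[w]$ with a finite $\mathcal E$. This is possible by Lemma 3 and martingale convergence. Translation by $x$ gives soft labels $W^x$ and a minimizer $g_x$.

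Let $e(d)$ be the smallest error probability in estimating $g_0g_d^\top$ from the scores of gap at most $L$. Multiplying estimates shows
$$e(d+d')\le e(d)+e(d'),\qquad e(d)\le e(d')+e(d+d').$$

Let $\bar\Delta(d)=\operatorname{avg}_{s,t\in[w]}\Delta^L_{d+t-s}$. For $h\in\Gamma$, consider the array $U_h=(W^0_sh(W^d_t)^\top)$, indexed by $s\in[w]$ and $t\in d+[w]$. Give such arrays the root mean square norm. For large $d$, the array $(G_{st})$ is within mean square $c\eta$ of $U_{g_0g_d^\top}$. Except with probability $c\eta$, distinct arrays $U_h$ are at distance at least $q$.

Now $G^L$ is the best approximation of $G$ from the available scores. Conversely, $G^L$ can be rounded to the nearest $U_h$. For large $d$ and $L$, these two facts give
$$\bar\Delta(d)\le c(e(d)+\eta),\qquad e(d)\le c(\bar\Delta(d)+\eta),\tag{14}$$
with $c$ independent of $\eta$.

For $d\le k$, averaging over $k<d'\le2k$ gives $e(d)\le\frac2k\sum_{k<i\le3k}e(i)$. For large $k\le L$, subadditivity and (14) then give
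$$\max_{d\le DL}e(d)\le cDL\sum_{k/2<i\le4k}\lambda_i\Delta_i^L+cD\eta L/k.$$
Take $k=\lfloor L/8^j\rfloor$ for $j=1,\dots,J$. Each $i$ lies in at most two of these ranges. So for some $j$ the right side is at most $cD(\Omega_L/J+8^J\eta)$.

Apply the first inequality in (14). The sums of $\bar\Delta(d)$ and $\Delta^L_d$ over $L<d\le DL$ differ by $O(w)$. Let $L\to\infty$, then $\eta\to0$, then $J\to\infty$. ∎

**Proof of Proposition 3 for $\alpha=2$.** Put
$$x(L)=L(\psi_\infty-\psi_L),\qquad y(L)=L(\psi_\infty-a_\infty(L)).$$
Since $a_\infty(L)=a_L(L)\le\psi_L$, we have $y\ge x\ge0$.

Tile a long interval by intervals of $Q$ frames and apply (11) to the pairs joining different tiles. This gives
$$\sum_{L\le Q}\frac{y(L)}L\le Q\psi_\infty-\Psi_\infty(Q)\le\tfrac12\sum_d\min(d,Q)r_d\chi_d=(m\kappa+o(1))\log Q.$$
Choose $L\in[Q]$ at random with probability proportional to $1/L$. The mean of $y(L)$ is then at most $m\kappa+o(1)$.

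By (13) and Fatou's lemma, for almost every $\gamma>\gamma_c$ the mean of $\Omega_L$ is bounded along a sequence $Q\to\infty$. Along it, $\Omega_L$ is tight and $L\to\infty$ in probability. Lemma 5 and the lower bound in (12) give $(m\kappa-x(L))_+\to0$ in probability, and hence in mean. Since $y\ge x$, the two bounds force $|y(L)-m\kappa|\to0$ in mean.

Fix an integer $D\ge2$. The event $L\le Q/D$ has probability tending to one. Exchanging sums shows that, on this event, $\sum_{L\le N<DL}|y(N)-m\kappa|/N$ tends to zero in mean. So there is a sequence $L\to\infty$ with
$$x(L)\ge m\kappa-o(1),\qquad \sum_{L\le N<DL}\frac{y(N)}N=m\kappa\log D+o(1).$$
Using $\Psi_L(L)=\Psi_\infty(L)$ and $a_L(N)\le\psi_L$, we obtain
$$\Psi_\infty(DL)-\Psi_L(DL)\ge\sum_{L\le N<DL}\Big(\frac{x(L)}L-\frac{y(N)}N\Big)\ge m\kappa(D-1-\log D)-o(1).$$

By (11), the left side is at most $\frac12\sum r_{t-s}\chi^{[DL]}_{st}$, summed over pairs in $[DL]$ of gap above $L$. The same sum with $\chi_{t-s}$ in place of $\chi^{[DL]}_{st}$ is
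$$\tfrac12\sum_{L<d\le DL}(DL-d)\,r_d\chi_d\longrightarrow m\kappa(D-1-\log D).$$
Hence $\sum_{t-s>L}r_{t-s}\Delta^{[DL]}_{st}\to0$. Here $r_{t-s}\ge c(DL)^{-2}$, and the other pairs form a fraction $O(1/D)$ of all pairs. Let $D\to\infty$. ∎

**Proof of Proposition 4.** Take $\gamma$ regular and as in Proposition 3. Lemma 4 gives arbitrarily accurate soft labels on $2N$ frames, for arbitrarily large $N$, using scores inside at most $2N+1$ frames. Apply this rule to $F_a\cup F_{a+1}$, obtaining $W^{(a)}$ and a minimizer $g_a$.

On $F_a$, keep $W_t=W_t^{(a)}$ and let $\hat X_t\in\Gamma$ maximize $\langle\hat X_t,W_t\rangle$. Then
$$\langle\hat X_tg_a,M_t\rangle\ge\max_g\langle g,M_t\rangle-2\sqrt m\,\|W_tg_a-M_t\|.$$
By Lemma 1(1) and (2), all three conditions in (8) hold with probability arbitrarily close to one.

Let $h_a$ minimize $\operatorname{avg}_{t\in F_{a+1}}\|W_t^{(a)}-W_t^{(a+1)}h\|^2$. Both $W^{(a)}g_a$ and $W^{(a+1)}g_{a+1}$ approximate $M$ on this block, and $\operatorname{avg}M_t^\top M_t$ is close to $qI$. So $h_a=g_{a+1}g_a^\top$ with probability arbitrarily close to one. ∎

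### A.4 Proofs for Section 7

**One pair of blocks.** Let $d=b-a\ge2$. Suppose the scores between blocks $a$ and $b$ have $r_{t-s}=A(t-s)^{-\alpha'}$, with $\alpha'\in\{\alpha,2\}$, and that their noise is independent of the soft labels. Put $\nu_d=AN^{2-\alpha'}d^{-\alpha'}$. Let $O_a$ and $Q_a$ be the averages of $W_t^\top X_t$ and $W_t^\top W_t$ over block $a$.

Let $H=h'-h$ with $h,h'\in\Gamma$. Given $X$ and $W$, the variable $\langle S_{ab},H\rangle$ is Gaussian. Since $r_{t-s}=(1+O(1/d))\nu_d/N^2$,
$$\log\mathbb Ee^{\langle S_{ab},H\rangle/2}=\nu_d\Big(\tfrac12\langle O_aO_b^\top,H\rangle+\tfrac18\operatorname{tr}(H^\top Q_aHQ_b)+O(1/d)\Big)\le c\nu_d.\tag{15}$$
Suppose both blocks are sound and $h=g_ag_b^\top\ne h'$. Then $\langle h,H\rangle=-\|H\|^2/2$ and $\|H\|^2\ge4$, so
$$\log\mathbb Ee^{\langle S_{ab},H\rangle/2}\le-\nu_d\big(q^2/2-c\delta-c/d\big).\tag{16}$$
The constants depend only on $n$.

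**Right windows.** A window is *right with tolerance $\delta'$* if, for some $g$, all but a fraction $\delta'$ of the blocks in each of its cells are sound and satisfy $\ell_a=g_ag$. If $\delta'<1/4$, more than half of the shared blocks of two adjacent right windows have this property in both. Gluing therefore gives them the same $g$.

**Proof of Proposition 5.** In this proof, $c$ depends only on $n$, $A$ and $q$. Fix $\beta<\beta_1<\beta_2<Aq^2/2$ and a small $\delta<1/4$. At level $k$ use tolerance $\delta_k=\sum_{i<k}18/C_i$. This is at most $\delta$ when $k_0$ is large.

Give a window the *potential* $\Phi=e^{-\mu/2}$ if it is right and $\Phi=e^{\mu/2}$ if it is wrong. Then $z_k=\mathbb E\Phi$ bounds the probability of being wrong at level $k$.

By induction, the labelling, margin and potential of window $i$ depend only on labels and scores inside cells $i-2,\dots,i+3$. Windows whose indices differ by at least 6 are thus independent. Let $\mathcal H$ be generated by $X$ and the scores between blocks at distance below $6K$. It determines all windows of level $k$, and it is independent of the noise summed in step 3.

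*Comparing candidates.* Let $s_0$ be the score without penalty. Two candidates have different products $\ell_a\ell_b^\top$ only on pairs that pass over one of at most two cut points. By (15),
$$\mathbb E\big[e^{(s_0(\ell)-s_0(\ell^*))/2}\mid\mathcal H\big]\le C^c.\tag{17}$$

A better bound holds if, for some $0\le j<2C$, both of the following are true.

- For some $g$, in each cell outside $[j-6,j+6]$, all but $\delta K$ blocks are sound with $\ell^*_a=g_ag$.
- We have $\ell=\ell^*$ to the left of these 13 cells and $\ell=\ell^*h$ to their right, where $h\ne I$.

Pairs touching the 13 cells contribute $O(1)$ to the logarithm of the expectation. Pairs on one side contribute zero. By (15) and (16), a left and a right cell at index distance $v$ contribute at most $-Av^{-2}(q^2/2-c\delta-c/v)$. There are $v-13$ such cell pairs for $14\le v\le C$, and larger $v$ contribute at most $O(1)$. For small $\delta$, therefore,
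$$\mathbb E\big[e^{(s_0(\ell)-s_0(\ell^*))/2}\mid\mathcal H\big]\le cC^{-\beta_2}.\tag{18}$$

*Two distant wrong windows.* Suppose input windows $i$ and $j$ are wrong, with $|i-j|\ge6$. The cap on the margin bounds the new potential by $\Phi'\le C^{A/2}\Phi_i\le C^{A/2}\Phi_i\Phi_j$.

*The reference candidate.* Otherwise, either no input window is wrong, or all wrong ones lie in $[i,i+5]$, where $i$ is the first. In the second case, $\ell^0$ has one element $g^-$ on cells before $i$ and one element $g^+$ on cells after $i+5$, in the sense of rightness. Put $h^*=(g^+)^\top g^-$.

Let $\ell^*=\ell^{i,h^*}$ if $0\le i<2C$ and $h^*\ne I$. In all other cases let $\ell^*=\ell^0$. Apart from at most 6 cells, $\ell^*$ has a common $g$ and tolerance $\delta_k$ on the output window. So every candidate within distance 12 of $\ell^*$ is right with tolerance $\delta_{k+1}$.

Call $\ell$ *far* if $\operatorname{dist}(\ell,\ell^*)>6$. We claim that
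$$\Phi'\le\sum_{\ell\text{ far}}e^{(s(\ell)-s(\ell^*))/2}+C^{-A/2}\sum_j\Phi_j.\tag{19}$$

- If $\operatorname{dist}(\hat\ell,\ell^*)>12$, then $\mu\le s(\hat\ell)-s(\ell^*)$, and the term of $\hat\ell$ suffices.
- If this distance is between 7 and 12, then $\Phi'\le1$, and the term of $\hat\ell$ is at least 1.
- If it is at most 6, then $\Phi'=e^{-\mu/2}$. Every competitor in the definition of $\mu$ is far, and $s(\hat\ell)\ge s(\ell^*)$. The last sum covers the cap.

*Bounding the far candidates.* If no window is wrong, (18) bounds the conditional expectation of the term of $\ell^{j,h}$ by $cC^{-\beta_2}\Phi_j$.

Now let $i$ be the first wrong window. The penalty of $\ell^*$ is at most $\mu_i$, so it contributes a factor of at most $\Phi_i$. By (17), a candidate $\ell^{j,h}$ with $|j-i|\ge6$ contributes at most $C^c\Phi_i\Phi_j$.

If $i\notin[0,2C)$, every far candidate is of this kind, because $\operatorname{dist}(\ell^{j,h},\ell^0)=\min(j,2C-j)$. If $i\in[0,2C)$, the remaining far candidates are $\ell^0$, which requires $h^*\ne I$, and $\ell^{j,h}$ with $|j-i|\le5$, which requires $h\ne h^*$. There are $O(1)$ of them. By (18), each contributes at most $cC^{-\beta_2}\Phi_i$.

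*Recursion.* Summing over all cases and using independence gives
$$z_{k+1}\le cC_k^{1-\beta_2}z_k+C_k^cz_k^2,\qquad z_0\le2\sqrt z.$$
Choose $k_0$ so large that $cC_k^{\beta_1-\beta_2}\le1/2$ for all $k$. Since $C_k=K_k^{o(1)}$, we can then choose $z$ so small that $2\sqrt z\,C_k^{c+\beta_1}K_k^{1-\beta_1}\le1/2$ for all $k$. Induction yields $z_k\le2\sqrt z\,K_k^{1-\beta_1}$.

Stop at the largest $k$ with $6K_kN\le T^{1/\beta}$, so that $K_k=T^{1/\beta-o(1)}$. Glue all windows whose data lie in $[T]$. The probability that any of them is wrong is $O(TK_k^{-\beta_1})\to0$. If all are right, the labels are $c\delta$-sound, however the $o(T)$ uncovered frames are labelled. There are $O(\log T)$ levels, each with polynomially many windows, candidates and summands. ∎

**Proof of Proposition 6.** Decrease $L$ to the smallest value with $\log T\le(1-\varepsilon)B(L)$. Put $\Theta=A(NC)^{2-\alpha}$. Then $N,C\to\infty$, $NC\sim L$ and $\Theta=O(\log T)$.

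Since $d^2r_d\to\infty$, Propositions 4 and 5 apply in step 1. For any fixed $\delta$, they make each block $\delta$-sound with probability $1-o(1)$, independently of the others. For fixed $\rho$ and $\zeta$, the probability that a window contains more than $\rho C$ unsound blocks is at most
$$2^{2DC}\,o(1)^{\rho C}\le e^{-B(L)}$$
for large $L$. Condition on $X$ and the block labels, and assume that this does not happen.

For a labelling $\ell$ of the window, put $\phi_a=g_a^\top\ell_a$. Let $u_d$ count the pairs with $\phi_a\ne\phi_{a+d}$. All sums over $d$ below run over $\rho C\le d<C$. For large $L$,
$$\rho C\sum_d\nu_d\le c\rho^{2-\alpha}\Theta,\qquad \sum_dd\,\nu_d\ge\Big(\frac1{2-\alpha}-c\rho^{2-\alpha}\Big)\Theta.$$
We claim that $\ell$ is either right with tolerance $c\rho$ or satisfies
$$\sum_d\nu_du_d\ge\Big(\frac1{2-\alpha}-c\rho^{2-\alpha}\Big)\Theta.\tag{20}$$

Divide the window into $2D$ segments of $C$ blocks. Call a segment *pure* if it contains at most $\rho C^2$ disagreeing pairs with distance in $[\rho C,C)$. It then contains at most $2\rho C^2$ disagreeing pairs in total. So $\phi$ has a dominant value on it, taken at all but $4\rho C$ blocks. There are three cases.

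- At least $1/((2-\alpha)\rho)$ segments are impure. Since $\nu_d\ge\Theta/C^2$, we obtain (20).
- Two pure segments have different dominant values. Every residue class modulo $d<C$ meets both segments, and all but $8\rho C$ classes contain both values. Hence $u_d\ge d-8\rho C$, which gives (20).
- Neither holds. Then all but $\big(8\rho D+\frac1{(2-\alpha)\rho}+\rho\big)C\le c\rho DC$ blocks are sound and share one value of $\phi$. So $\ell$ is right.

For each $d$, at most $2\rho C$ pairs contain an unsound block. By (15), (16) and Markov's inequality, a labelling satisfying (20) scores at least as high as $(g_a)$ with probability at most
$$\exp\Big(-\Big(\frac{q^2}{2(2-\alpha)}-c\delta-c\rho^{2-\alpha}\Big)\Theta\Big).$$
Choose $\zeta$ so small that the number $|\Gamma|^{2DC}$ of labellings is at most $e^{\rho\Theta}$. Recall that $B(L)\sim\frac{\gamma q^2}{2(2-\alpha)}L^{2-\alpha}$. For $A$ close to $\gamma$ and small $\delta$ and $\rho$, a window is thus wrong with probability at most $e^{-(1-\varepsilon/2)B(L)}$.

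There are at most $T$ windows, so all are right with probability tending to one. Gluing gives $c(\delta+\rho)$-sound labels, since only $O(L)=o(T)$ frames are uncovered. Exhaustive search in a window examines at most $e^{\rho\Theta}=T^{O(1)}$ labellings. ∎

### A.5 Proof of Theorem 1

**Optimal accuracy.** Fix the internal randomness of a tracker. Its output is then $\mathcal T$-measurable. For each $g$, Lemma 1 gives
$$\operatorname{avg}\langle\hat X_tg,X_t\rangle=\operatorname{avg}\langle\hat X_tg,M_t\rangle+o(1)\le\theta+o(1)$$
in probability. Hence $\mathrm{IDF1}\le\iota+o(1)$.

**Finiteness of $\gamma_c$.** Use Proposition 5 with the numbers $1$ and $m$ in (8) and with $A=3$. Take $N=1$ and $W_t=\hat X_t=I$, so every block is sound with naming $X_t$. For large $\gamma$ we have $r_d\ge3/d^2$, and rounding $Y_{t,t+1}$ gives the link with error probability at most $z$. The resulting tracker has IDF1 close to 1. So $\iota>1/n$, and therefore $q>0$.

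**Decay for $\alpha=2$.** Fix $\kappa'>\kappa$ with $\kappa'\ge1$. Apply (7) with $L=CK$ and $j=\lfloor C/7\rfloor$. The quantity $K\sum_{d>K}r_d$ is bounded. For a large fixed $C$ and all large $K$, we obtain $p(CK)\ge2C^{1-\kappa'}\pi-C^2\pi^2$. Consequently,
$$p(CK)\ge C^{1-\kappa'}\min\{p(K),C^{-1-\kappa'}\}.$$
Iteration gives $p(K)\ge cK^{1-\kappa'}$ along a geometric sequence with ratio $C$. Round $L$ up to this sequence. Proposition 1 gives, for large $L$,
$$\chi_d^L\le m\exp\big(-cL^{1-\kappa'}\lfloor d/(4CL)\rfloor\big).\tag{21}$$

**The bound $\kappa>1$.** Let $\alpha=2$. For almost every $\gamma>\gamma_c$, (13) and Fatou's lemma give a sequence with bounded $\Omega_L$. Along it, Lemma 5 gives
$$\frac1L\sum_{L<d\le DL}\chi_d^L\to(D-1)mq^2.$$
If $\kappa<1$, then (21) with $\kappa'=1$ bounds the left side independently of $D$, a contradiction. So $\kappa\ge1$ for almost every $\gamma>\gamma_c$. Since $\kappa$ is strictly increasing there, $\kappa>1$ for all $\gamma>\gamma_c$.

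**Part (a).** For every tracker with gap $L$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big\|\operatorname*{avg}_t\hat X_t^\top X_t\big\|^2=\operatorname*{avg}_{s,t}\mathbb E\langle\hat X_s\hat X_t^\top,X_sX_t^\top\rangle\le\operatorname*{avg}_{s,t}\sqrt{m\chi^L_{|t-s|}}.$$
For $\alpha=2$, the right side tends to zero by (21) with $\kappa'=(1+\varepsilon/2)\kappa$.

For $\alpha<2$, use (7) with $j=1$ and a fixed large $K$. It gives $p(L)\ge e^{-(1+\varepsilon/2)B(L)}$ for large $L$. Since $\log L=o(B(L))$, we have $Tp(L)/L\to\infty$. The right side then tends to zero by Proposition 1. In both cases, (3) gives $\mathrm{IDF1}\to1/n$.

**Part (b).** Add noise to lower $\gamma$ to a nearby value for which Proposition 4 holds. By continuity and Lemma 1(4), this changes $\kappa$ and $\iota$ arbitrarily little. It therefore suffices to treat such a value, with $\varepsilon$ replaced by $\varepsilon/2$.

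For $\alpha<2$, apply Proposition 6. For $\alpha=2$, choose $\beta$ and $A<\gamma$ with
$$\max\{1,(1-\varepsilon)\kappa\}<\beta<Aq^2/2.$$
Proposition 4 supplies the seed required by Proposition 5, with $N$ so large that $r_d\ge A/d^2$ for $d>5N$. Since $B(L)=(\kappa+o(1))\log L$, we have $T^{1/\beta}\le L$ for large $L$. In both cases the output is $\varepsilon$-sound with probability tending to one, so its IDF1 is at least $\iota-\varepsilon$. ∎
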